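# Sharp Memory Dependence of ℓ₀ Sparse-Group Least-Squares Estimation via Non-Monotone Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-monotone iterative hard thresholding (NIHT) finds local solutions of nonnegative ℓ₀ sparse-group least-squares problems. It uses Barzilai–Borwein steps and a line search that remembers $M$ earlier objective values. Its original convergence theorem is qualitative, and estimates in recent general analyses lose a factor exponential in $M$. In this paper, we determine the worst-case cost of the memory up to constant factors.

Let $\gamma$ be the penalty weight and $\phi_0$ the initial objective value. Suppose that the elementwise penalty is present and that the upper curvature safeguard is inactive. Then the support changes $O((M+1)(1+\log_+(\phi_0/\gamma)))$ times, and only $O(\log_+(\gamma/\varepsilon))$ further iterates have a local optimality gap above $\varepsilon$. The constants depend on the size and conditioning of the dictionary, but not on $M$. For columns of norm at most one, we also bound the number of support changes linearly in $M$, independently of the dictionary.

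A four-variable family with uniformly bounded conditioning attains the dependence on $M$ under the default line-search parameters. For the pure group penalty, the same family changes support infinitely often. The original theorem therefore fails in that case, and we prove a sharp replacement.

**Index Terms:** ℓ₀ regularization; sparse-group approximation; iterative hard thresholding; non-monotone line search; iteration complexity

## I. Introduction

The diffusion MRI signal in a voxel mixes contributions from several tissue types. These can be separated by fitting a nonnegative combination of response functions, with few groups of functions in use and few functions in each group. Yap, Zhang, and Shen [1] formulated this task as an ℓ₀ sparse-group problem and introduced NIHT to solve it.

Their main theorem [1, Theorem 2] states that the support of the iterates changes finitely often and that the iterates converge to a local minimizer. It gives neither a count of the changes nor a rate. Its proof also uses two properties that are not available for all admissible parameters. One is a decrease of the objective at every iteration, which the line search enforces only when $M=0$. The other is a positive lower bound on nonzero entries, which requires the elementwise penalty.

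Memory is introduced so that long steps can be accepted. However, it also lets the objective climb back after a support change, so the progress made by the change may be lost. We show that a fixed fraction of this progress is permanent, whatever the length of the memory. We then determine which stages of the iteration the memory can slow down, and by how much.

## II. Related Works

Hard thresholding for ℓ₀-penalized least squares was analyzed by Blumensath and Davies [2]. For a fixed short step and a strongly convex loss, Lu [3] bounded the number of support changes by a quantity of order $\phi_0/\gamma$. Ye and Li [4] extended this bound to sparse-group penalties on a box. These are the closest quantitative results, and both need monotone descent. We borrow from them the observation that a support change forces a long step.

The line search of NIHT is due to Grippo, Lampariello, and Lucidi [5]. For strongly convex problems, Hager, Phan, and Zhang [6] proved a contraction once per memory window, so that $M$ multiplies $\log(1/\varepsilon)$. Our Lemma 3 adapts their comparison argument.

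For nonconvex problems, Qian et al. [7] and Jia and Wang [8] proved convergence of the whole sequence, with rates, under the Kurdyka–Łojasiewicz property. Their estimates lose a constant factor at every position of the window; see [7, Proposition 3] and the proof of [8, Proposition 5.1]. Counting support changes in this way gives a bound exponential in $M$. Liu, Mordukhovich, and Shen [9] obtain a rate independent of $M$ under a smallness condition linking subregularity and relative error. We do not need such a condition.

Without constraints or line search, the Barzilai–Borwein (BB) method [10] converges linearly on strictly convex quadratics [11]–[14]. Our Lemma 4 adapts the induction of Dai and Liao [11] and Li and Sun [12], using spectral intervals as in [13]. Dai and Fletcher [15] showed that the projected BB method can cycle on a box. Any finite memory eventually breaks a cycle. Our lower bound therefore needs a different object, namely a self-similar orbit that shrinks at a prescribed rate.

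## III. Contributions

All results concern the least-squares loss. We make four contributions:

(i) We bound the number of support changes linearly in $M$. With the elementwise penalty and columns of norm at most one, the bound can be made independent of the size and conditioning of the dictionary.

(ii) With the elementwise penalty and an inactive upper safeguard, we show that the costs of memory and of high accuracy add instead of multiplying.

(iii) We prove matching lower bounds for $M\ge3$ and small $\gamma$, using unmodified BB steps.

(iv) For the pure group penalty, we show that the set of active groups stabilizes but the support need not, and that the two costs do multiply.

## IV. Proposed Approach

### A. Estimation Problem

Let $\mathcal G$ partition $\{1,\dots,N\}$, and let $A\ne0$, $\gamma>0$ and $\alpha\in[0,1]$. The problem is

$$\min_{f\ge0}\ \phi(f)=l(f)+r(f),\tag{1}$$

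where

$$l(f)=\|Af-s\|^2,\qquad r(f)=\alpha\gamma\|f\|_0+(1-\alpha)\gamma\,\#\{g\in\mathcal G:f_g\neq0\}.$$

We write $H=2A^{\mathrm T}A$, fix $\Lambda\ge\|H\|$, and put $R_H(d)=d^{\mathrm T}Hd/\|d\|^2$.

### B. Optimization

**Algorithm 1 (NIHT [1], without its stopping test).** Fix $\tau>1$, $\eta>0$, $0<L_{\min}\le1\le L_{\max}$, an integer $M\ge0$, and $f^{(0)}\ge0$. Write $\phi_k=\phi(f^{(k)})$, $d_k=f^{(k+1)}-f^{(k)}$ and

$$V_k=\max\{\phi_i:\max(0,k-M)\le i\le k\}.$$

At iteration $k$:

1. Set $L=\max\{L_{\min},\min\{L_{\max},R_H(d_{k-1})\}\}$. If $k=0$ or $d_{k-1}=0$, set $L=1$.
2. With $z=f^{(k)}-\nabla l(f^{(k)})/L$, choose any
$$f^+\in\operatorname*{Argmin}_{u\ge0}\ \tfrac L2\|u-z\|^2+r(u).\tag{2}$$
3. If
$$\phi(f^+)\le V_k-\tfrac\eta2\|f^+-f^{(k)}\|^2,\tag{3}$$
set $f^{(k+1)}=f^+$ and $L_k=L$. Otherwise replace $L$ by $\tau L$ and return to Step 2.

The defaults in [1] are $\tau=2$, $\eta=10^{-4}$, $L_{\min}=10^{-9}$, $L_{\max}=10^9$ and $M=10$.

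### C. Measures of Progress

*1) Patterns.* The *pattern* $T(f)$ is $\operatorname{supp}(f)$ if $\alpha>0$. If $\alpha=0$, it is the union of the groups on which $f$ is nonzero. The pattern determines $r(f)$. We call $k$ a *change* if $T(f^{(k+1)})\ne T(f^{(k)})$, and denote the number of changes by $J$.

*2) Local optimality.* Let $C_T=\{u\ge0:\operatorname{supp}(u)\subseteq T\}$ and $l_T=\min_{C_T}l$. Define

$$e(f)=l(f)-l_{T(f)},\qquad n(\varepsilon)=\#\{k:e(f^{(k)})>\varepsilon\}.$$

If $e(f)=0$, then $f$ is a local minimizer of (1). Indeed, a nearby feasible point has either the same pattern and no smaller loss, or a larger pattern and a penalty larger by a fixed amount.

*3) Conditioning.* We fix $\mu\in(0,\Lambda]$, depending only on $A$, with two properties for every $T$ and $s$. First, the nonzero eigenvalues of the principal submatrix $H_T$ are at least $\mu$. Second,

$$l(f)-l_T\ge\tfrac\mu2\operatorname{dist}\big(f,\operatorname{Argmin}_{C_T}l\big)^2\qquad(f\in C_T).\tag{4}$$

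Such a $\mu$ always exists. If $b$ is the projection of $s$ onto the closed convex cone $AC_T$, then $l(f)-l_T\ge\|Af-b\|^2$. Hoffman's bound [16] states that the distance from $f\in C_T$ to the nonempty polyhedron $\{u\in C_T:Au=b\}$ is at most $\|Af-b\|$ times a constant depending only on $A$ and $T$. This gives (4). If $A$ has full column rank, any positive $\mu\le\lambda_{\min}(H)$ works.

Finally, we set $\log_+x=\log\max\{1,x\}$ and

$$\bar L=\max\{1,\tau(\Lambda+\eta)\},\qquad\theta=\max\{\tfrac12,1-\mu/\bar L\},\qquad\Gamma=1+\log_+(\phi_0/\gamma).$$

The letter $C$ denotes constants depending only on $N,\Lambda,\mu,\alpha,\tau,\eta,L_{\min}$. They do not depend on $M$, $\gamma$, $\varepsilon$, $s$ or $f^{(0)}$.

## V. Results

The proofs are given in the appendix.

### A. Upper Bounds

**Theorem 1.** *Every run of Algorithm 1 has the following properties.*

(i) *$J\le C(M+1)\Gamma$. The iterates converge to a local minimizer $f^*$ of (1), and $T(f^{(k)})=T(f^*)$ for all large $k$.*

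(ii) *For every $\varepsilon>0$,*
$$n(\varepsilon)\le C(M+1)\big[\Gamma+\log_+(\gamma/\varepsilon)\big].$$

(iii) *If $\alpha>0$ and $\Lambda\le L_{\max}$, then*
$$n(\varepsilon)\le C\big[(M+1)\Gamma+\log_+(\gamma/\varepsilon)\big],\qquad\limsup_{k\to\infty}\|f^{(k)}-f^*\|^{1/k}\le\theta.$$

The columns of $A$ are normalized in [1], so one may take $\Lambda=2N$, far below the default $L_{\max}$. Dictionaries of response functions are large and coherent, however, so $\mu$ can be tiny. The next bound involves none of $N$, $\Lambda$ and $\mu$.

**Theorem 2.** *Let $\alpha>0$ and let the columns of $A$ have norm at most one. Put $K=\phi_0/(\alpha\gamma)$ and $\hat L=\max\{1,4K,\tau(2K+\eta)\}$. Then*

$$J\le1+(M+1)\,\frac{K\hat L}{\eta}\Big(1+\frac{\hat L^2}{2\eta L_{\min}}\Big).$$

### B. Lower Bounds

**Theorem 3.** *Let $\eta\le1$, $L_{\min}\le10^{-6}$ and $L_{\max}\ge2$. Let $M\ge3$, $m=\lfloor(M+1)/4\rfloor$ and $\gamma_0=10^{-19}$. There are $A\in\mathbb R^{4\times4}$, $s$ and $f^{(0)}$, depending only on $M$, such that $H$ has spectrum in $[10^{-6},2]$, $12\le l(f^{(0)})\le14$, and the following hold whenever $0<\varepsilon\le\gamma\le\gamma_0$.*

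(i) *For $\alpha>0$ and any grouping,*
$$J\ge m\log_2(\gamma_0/\gamma),\qquad n(\varepsilon)\ge\tfrac m2\log_2(\gamma_0/\gamma).$$

(ii) *For $\alpha=0$ and a single group, $\operatorname{supp}(f^{(k)})$ changes infinitely often and never equals $\operatorname{supp}(f^*)$. Moreover,*
$$n(\varepsilon)\ge\tfrac m2\log_2(1/\varepsilon),\qquad\lim_{k\to\infty}\|f^{(k)}-f^*\|^{1/k}=2^{-1/(4m)}.$$

*There is also an instance with the same bounds on $H$ and $l(f^{(0)})$ on which, for $M=\infty$ and $\gamma\le\gamma_0$, the iterates enter a cycle of period four.*

On this family we may take $N=4$, $\mu=10^{-6}$ and $\Lambda=2$, so the constants of Theorem 1 are uniform in $M$. Hence the product $(M+1)\Gamma$ in Theorem 1, the product in Theorem 1(ii), and the factor $M+1$ in Theorem 2 all have the optimal order.

The remaining logarithm in Theorem 1(iii) is needed for a classical reason [12]. For $H=\operatorname{diag}(1/2,3/2)$ and a gradient with equal entries, BB steps on a fixed support only halve the error.

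### C. Other Memory Rules

**Corollary 1.** *Let $\alpha>0$ and $\Lambda\le L_{\max}$. In Algorithm 1, use $V_k=\max\{\phi_i:j(k)\le i\le k\}$, where $j(k)\in\{0,\dots,k\}$ is nondecreasing. In either of the following cases, the support stabilizes and the iterates converge to a local minimizer $f^*$ with $\limsup_k\|f^{(k)}-f^*\|^{1/k}\le\theta$.*

(i) *$j(k)\to\infty$, however slowly.*

(ii) *The memory is cleared at every change $k$, that is, $j(k+1)=k+1$. In this case also $J\le C\Gamma$ and $n(\varepsilon)\le C\Gamma\,(1+\log_+(\phi_0/\varepsilon))$.*

## VI. Discussion

The elementwise penalty has an algorithmic role as well as a modeling role. It keeps nonzero entries away from zero, so the iteration on a fixed support is unconstrained and its rate can be bounded independently of $M$. Without this penalty, the constraints inside an active group can interfere forever. Corollary 1(ii) shows that clearing the memory at support changes removes $M$ from the guarantees altogether.

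These results have limits. The constants are large, and we do not claim that the power of $K$ in Theorem 2 is optimal. We count changes and inaccurate iterates, but we do not bound the time of the last change. The dictionaries in Theorem 3 vary with $M$ and have signed entries, so they describe the worst case of the algorithm and not its typical behavior on imaging data.

## VII. Conclusion

For NIHT with least-squares loss, the worst-case number of pattern changes grows linearly with the memory. With the elementwise penalty and $\Lambda\le L_{\max}$, accuracy beyond the level $\gamma$ has a cost independent of the memory. With the pure group penalty, the memory can slow every stage of the iteration, and finite support identification can fail.

## Appendix

We first prove four lemmas and deduce the upper bounds. We then construct the orbit behind Theorem 3. Lemmas 1–4 use only (3) and the relations

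$$V_0=\phi_0,\qquad\phi_{k+1}\le V_{k+1}\le V_k,$$

so they also apply to the rules of Corollary 1.

Comparing $f^+$ with $f^{(k)}$ in (2), and writing $d=f^+-f^{(k)}$, gives

$$\phi(f^+)\le\phi_k-\tfrac L2\|d\|^2+\tfrac12d^{\mathrm T}Hd.\tag{5}$$

Thus (3) holds once $L\ge\Lambda+\eta$, as in [1, Theorem 1], and $L_{\min}\le L_k\le\bar L$. Put $\bar\alpha=\alpha$ if $\alpha>0$ and $\bar\alpha=1$ if $\alpha=0$. Define

$$\delta^2=\frac{2\bar\alpha\gamma}{\bar L},\qquad c_1=\frac{4\bar L^2}{\mu\eta},\qquad\Delta=\frac{\eta\delta^2}{2(1+c_1)}.$$

Let $g_k$ be the restriction of $\nabla l(f^{(k)})$ to $T(f^{(k)})$.

### Lemma 1

*Let $k\ge1$ and $T=T(f^{(k)})$.*

(a) *Every nonzero entry of $f^{(k)}$ (if $\alpha>0$), or every nonzero group (if $\alpha=0$), has norm at least $\delta$. Hence $\|d_k\|\ge\delta$ if $k$ is a change.*

(b) *$e(f^{(k)})\le c_1(V_{k-1}-\phi_k)$.*

(c) *If $\alpha>0$, then $d_{k-1}=-\nabla l(f^{(k-1)})/L_{k-1}$ on $T$, and*
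$$g_k=\big((H-L_{k-1}I)d_{k-1}\big)_T,\qquad\|g_k\|^2\le\frac{2\bar L^2}{\eta}(V_{k-1}-\phi_k).$$

**Proof.** Let $L=L_{k-1}$ and let $z$ be the corresponding point in (2). Since $r\le r(f^{(k)})$ on $C_T$, the point $f^{(k)}$ is the projection of $z$ onto $C_T$. That is, $f^{(k)}_i=\max\{z_i,0\}$ for $i\in T$. Deleting an entry or group of norm $t$ raises the quadratic term in (2) by $Lt^2/2$ and lowers $r$ by at least $\bar\alpha\gamma$. Hence $Lt^2/2\ge\bar\alpha\gamma$, which gives (a).

Put $\xi=(H-LI)d_{k-1}$. By (3),

$$\|\xi\|^2\le\bar L^2\|d_{k-1}\|^2\le\frac{2\bar L^2}{\eta}(V_{k-1}-\phi_k).$$

Also $\nabla l(f^{(k)})-\xi=L(f^{(k)}-z)$. If $\alpha>0$, the right side vanishes on $T$, which gives (c).

For (b), let $u$ be the minimizer of $l$ on $C_T$ nearest to $f^{(k)}$. Convexity, the projection inequality and (4) yield

$$e(f^{(k)})\le\langle\nabla l(f^{(k)}),f^{(k)}-u\rangle\le\langle\xi,f^{(k)}-u\rangle\le\|\xi\|\sqrt{2e(f^{(k)})/\mu}.$$

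So $e(f^{(k)})\le2\|\xi\|^2/\mu$. ∎

### Lemma 2

*If $i\ge1$ is a change, then $\phi_j\le V_i-\Delta$ for every $j>i$.*

**Proof.** Let $p$ be the last change in $[i,j-1]$. By Lemma 1(a) and (3), $V_i-\phi_{p+1}\ge\eta\delta^2/2$. The iterates $f^{(p+1)},\dots,f^{(j)}$ share a pattern, so $\phi_j-\phi_{p+1}\le e(f^{(j)})$. Lemma 1(b) then gives

$$\phi_j-\phi_{p+1}\le c_1(V_i-\phi_j).\tag{6}$$

Therefore $(1+c_1)(V_i-\phi_j)\ge V_i-\phi_{p+1}\ge\eta\delta^2/2$. ∎

### Lemma 3

*Let $l_*=\min_{f\ge0}l(f)$, $c_2=4N\bar L/\mu$ and $c_3=\mu\eta/(4\bar L(\eta+\Lambda))$. Put $W_k=V_k-l_*-c_2\gamma$. Then*

$$\phi_{k+1}-l_*-c_2\gamma\le(1-c_3)W_k.$$

**Proof.** By (2), convexity of $l$, and $r\le N\gamma$, every $u\ge0$ satisfies

$$\phi_{k+1}\le l(u)+\tfrac{\bar L}2\|u-f^{(k)}\|^2+N\gamma+\tfrac\Lambda2\|d_k\|^2.$$

Let $\hat f$ be the minimizer of $l$ on the nonnegative orthant nearest to $f^{(k)}$. Take $u=f^{(k)}+t(\hat f-f^{(k)})$ with $t=\mu/(2\bar L)$. By convexity and (4), the first two terms on the right sum to at most

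$$l_*+\Big(1-t+\frac{\bar Lt^2}{\mu}\Big)\big(l(f^{(k)})-l_*\big)\le l_*+\Big(1-\frac{\mu}{4\bar L}\Big)(V_k-l_*).$$

By (3), the last term is at most $(\Lambda/\eta)(V_k-\phi_{k+1})$. Hence

$$(1+\Lambda/\eta)(V_k-\phi_{k+1})\ge\frac{\mu}{4\bar L}W_k.$$

This says $V_k-\phi_{k+1}\ge c_3W_k$, which is the claim. ∎

### Lemma 4

*Let $\alpha>0$ and $\Lambda\le L_{\max}$. Suppose that the iterates with indices from $a$ to $b$ (possibly $b=\infty$) have the same support $T$. Then, for these indices,*

$$\|g_k\|\le C\theta^{k-a}\|g_a\|,\qquad e(f^{(k)})\le\|g_k\|^2/(2\mu).$$

**Proof.** The vector $g_k$ lies in the range of $H_T$. Let $P_\lambda$ be the eigenprojections of $H_T$. Then

$$l(f^{(k)})-\min_{\operatorname{supp}(u)\subseteq T}l(u)=\sum_{\lambda>0}\frac{\|P_\lambda g_k\|^2}{2\lambda},\tag{7}$$

where the minimum has no sign constraint. This proves the second inequality. By Lemma 1(c),

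$$(d_k)_T=-g_k/L_k,\qquad g_{k+1}=(I-H_T/L_k)g_k\qquad(a\le k<b).\tag{8}$$

Backtracking only increases $L$, and $\Lambda\le L_{\max}$. So $L_k\ge R_{H_T}(g_{k-1})$ whenever $a<k<b$ and $g_{k-1}\ne0$.

We may assume $g_a\ne0$. Cover $[\mu,\Lambda]$ by the intervals $I_j=[\mu_j,4\mu_j/3)$, where $\mu_j=(4/3)^{j-1}\mu$ and $1\le j\le j_*=1+\lfloor\log_{4/3}(\Lambda/\mu)\rfloor$. Define

$$u_j(k)=\frac{\big\|\sum_{\lambda\in I_j}P_\lambda g_k\big\|}{\theta^{k-a}\|g_a\|},\qquad U_j(k)=\Big(\sum_{i<j}u_i(k)^2\Big)^{1/2}.$$

With $D=2\max\{1,\Lambda/L_{\min}\}$, (8) always gives $u_j(k+1)\le Du_j(k)$. For $a<k<b$ there are two cases.

I. $u_j(k-1)>3U_j(k-1)$. Then the intervals below $I_j$ carry less than a tenth of $\|g_{k-1}\|^2$, so $L_k\ge0.9\mu_j$. Every $\lambda\in I_j$ thus satisfies $\mu/\bar L\le\lambda/L_k<3/2$. Hence $|1-\lambda/L_k|\le\theta$ and $u_j(k+1)\le u_j(k)$.

II. $u_j(k-1)\le3U_j(k-1)$. Then $u_j(k+1)\le3D^2U_j(k-1)$.

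Put $F_j=\max\{1,\sup_kU_j(k)\}$. Since $u_j(a)\le1$ and $u_j(a+1)\le D$, induction on $k$ gives $u_j(k)\le3D^2F_j$. Hence $F_{j+1}\le4D^2F_j$. As $F_1=1$, the first inequality holds with $C=(4D^2)^{j_*}$. ∎

### Proof of Theorem 1

Applying Lemma 3 at the indices $k,\dots,k+M$ gives $W_{k+M+1}\le(1-c_3)W_k$. Set

$$m_0=1+\lceil c_3^{-1}\log_+(\phi_0/\gamma)\rceil,\qquad k_0=(M+1)m_0.$$

Then $W_{k_0}\le\gamma$, so

$$0\le V_k-l_*\le(c_2+1)\gamma\qquad(k\ge k_0).\tag{9}$$

Cover the changes $i\ge k_0$ from left to right by intervals $[i,i+M]$, each starting at the first change not yet covered. By Lemma 2, each such interval gives $V_{i+M+1}\le V_i-\Delta$. By (9), there are at most $m_1=(c_2+1)\gamma/\Delta$ intervals. The number $m_1$ does not depend on $\gamma$ or $M$. Thus

$$J\le(M+1)(m_0+m_1)\le C(M+1)\Gamma.$$

The same quantity bounds the number of indices that are below $k_0$ or covered. The remaining indices form at most $m_1+1$ runs of consecutive integers, and the pattern is constant on each run.

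Consider a run with first index $a$ and pattern $T$. Put $\phi_T=r(f^{(a)})+l_T\ge l_*$, so that $e(f^{(k)})=\phi_k-\phi_T$ on the run. With $\omega=c_1/(1+c_1)$, Lemma 1(b) reads

$$\phi_k-\phi_T\le\omega(V_{k-1}-\phi_T).$$

Taking maxima over windows and using (9), we obtain on the run

$$e(f^{(k)})\le V_k-\phi_T\le\omega^{\lfloor(k-a)/(M+1)\rfloor}(c_2+1)\gamma.\tag{10}$$

Each run therefore has at most $C(M+1)(1+\log_+(\gamma/\varepsilon))$ indices with $e(f^{(k)})>\varepsilon$. This proves (ii).

On the last run, which is infinite, $\|d_k\|^2\le(2/\eta)(V_k-\phi_T)$ decays geometrically by (10). So the iterates converge to some $f^*$. Lemma 1(a) gives $T(f^*)=T$, and (10) gives $e(f^*)=0$. This proves (i).

Under the assumptions of (iii), Lemma 1(c) and (9) give $\|g_{a+1}\|^2\le C\gamma$. Lemma 4, started at $a+1$, then gives

$$e(f^{(k)})\le C\gamma\,\theta^{2(k-a-1)}$$

for $k>a$ in the run. Each run now contributes at most $C(1+\log_+(\gamma/\varepsilon))$ to $n(\varepsilon)$. On the last run, $\|d_k\|\le\|g_k\|/L_{\min}$ by (8), and summing the tail gives the factor $\theta$. ∎

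### Proof of Theorem 2

Since $\phi_k\le\phi_0$, every iterate has at most $K$ nonzero entries and satisfies $\|\nabla l(f^{(k)})\|_\infty\le2\sqrt{\phi_0}$. The column bound also gives

$$d^{\mathrm T}Hd\le2\|d\|_1^2\le2\|d\|_0\|d\|^2.$$

Hence the value of $L$ chosen in Step 1 is at most $\max\{1,4K\}$.

Suppose that a trial point is nonzero at an index $i\notin\operatorname{supp}(f^{(k)})$. By the proof of Lemma 1(a), this entry is $t=-\partial_il(f^{(k)})/L$ and satisfies $Lt^2/2\ge\alpha\gamma$. This forces $L\le2K$. So for $L\ge2K+\eta$ the trial step has at most $K$ nonzero entries, and (5) shows that it is accepted. Thus $L_k\le\hat L$, and Lemma 1(a) holds with $\delta^2=2\alpha\gamma/\hat L$.

We now prove (6) with a constant free of $\mu$. Take $i,p,j$ as in Lemma 2. We may assume $j>p+1$, since otherwise the left side of (6) is zero. Identities (7) and (8) hold between $p+1$ and $j$, and they do not require $\Lambda\le L_{\max}$. If $0<\lambda\le2L_{\min}$, then $|1-\lambda/L_k|\le1$, so the corresponding term of (7) cannot increase. Consequently,

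$$\phi_j-\phi_{p+1}\le\sum_{\lambda>2L_{\min}}\frac{\|P_\lambda g_j\|^2}{2\lambda}\le\frac{\|g_j\|^2}{4L_{\min}}.$$

The step $d_{j-1}$ is supported on the common support $T$, and $\|H_T\|\le2K\le\hat L$. So Lemma 1(c) gives $\|g_j\|\le\hat L\|d_{j-1}\|$. By (3), inequality (6) holds with $\hat c_1=\hat L^2/(2\eta L_{\min})$ in place of $c_1$.

Lemma 2 therefore holds with $\hat\Delta=\eta\alpha\gamma/(\hat L(1+\hat c_1))$. As in the proof of Theorem 1, the changes $i\ge1$ are covered by at most $\phi_0/\hat\Delta$ intervals of $M+1$ indices. Adding the index $0$ gives the bound. ∎

### Proof of Corollary 1

In case (i), Lemma 2 gives $V_k\le V_i-\Delta$ for every change $i\ge1$, as soon as $j(k)>i$. Infinitely many changes would contradict $V_k\ge0$.

In case (ii), $V_{k+1}=\phi_{k+1}$ at every change. By Lemma 3, the bound in (9) holds after $m_0$ changes. By Lemma 2, at most $m_1$ more can follow. Hence $J\le C\Gamma$. Lemma 1(c) gives $\|g_a\|^2\le C\phi_0$ for all $a\ge1$. Applying Lemma 4 to each of the $J+1$ stretches of constant support bounds $n(\varepsilon)$.

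In both cases, Lemma 4 and (8) give convergence with factor $\theta$ on the last stretch. Lemma 1(a) shows that the limit has the same support, and Lemma 4 then gives $e(f^*)=0$. ∎

We turn to the lower bound. Let $\sigma=10^{-6}$, and let $\Pi$ be the projection onto the cone $\{(p,q,w):p\ge q,\ w\ge0\}$. It replaces $w$ by $\max\{w,0\}$ and, if $p<q$, replaces both $p$ and $q$ by their mean.

In the orbit below, one step almost removes $q$. Two later long steps amplify what is left of it, and the projection uses the result to restore $p$.

### Lemma 5

*For every $\rho\in[\frac12,1]$ there are a symmetric matrix $G$ with spectrum in $[\sigma,2]$, numbers*

$$t_0=t_4=1,\qquad t_1\in[1.3,1.4],\qquad t_2,t_3\in[\sigma,2\sigma],$$

*and points $y_0=(1,1,v)$, $y_j=(p_j,q_j,0)$ for $j=1,2,3$, and $y_4=\rho y_0$, such that*

$$y_{j+1}=\Pi(y_j-Gy_j/t_j),\qquad R_G(y_{j+1}-y_j)=t_{j+1}\qquad(0\le j\le3).\tag{11}$$

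*Moreover:*

- *$v\ge1$ and $E=\frac12y_0^{\mathrm T}Gy_0\in[1.99,2.01]$;*
- *$p_j-q_j\ge\sigma$, $p_j+q_j\ge-1$ and $\frac12y_j^{\mathrm T}Gy_j\le\sigma$ for $j=1,2,3$;*
- *$\|y_{j+1}-y_j\|^2\le3.1$ for $j\le2$, and $\|y_4-y_3\|^2\le4.1\rho^2$.*

**Proof.** We take

$$G=\begin{pmatrix}\sigma&0&0\\0&1/2&h\\0&h&\lambda\end{pmatrix}$$

and define all quantities as continuous functions of

$$(\beta,t_1)\in[2\rho-10^{-3},\,2\rho+10^{-3}]\times[1.3,\,1.4].$$

Set $p_1=1-\sigma$ and $q_1=4\sigma^2\beta/(1-1/(2t_1))$. Then define recursively

$$p_{j+1}=p_j\Big(1-\frac{\sigma}{t_j}\Big),\qquad q_{j+1}=q_j\Big(1-\frac1{2t_j}\Big)\qquad(j=1,2,3),$$

$$t_{j+1}=\frac{\sigma^3p_j^2+q_j^2/8}{\sigma^2p_j^2+q_j^2/4}\qquad(j=1,2).\tag{12}$$

Thus $q_2=4\sigma^2\beta$. For $j=1,2$ we have $1-2\sigma\le p_j\le1$ and $0<q_j\le14\sigma^2$, so

$$0<t_{j+1}-\sigma\le\frac{q_j^2}{8\sigma^2p_j^2}\le25\sigma^2.$$

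It follows that $0<p_4<p_3\le25\sigma$. For $j=2,3$, put $\kappa_j=\sigma/t_j-2\sigma\in[1-27\sigma,1]$. Then

$$q_3=-2\sigma\beta\kappa_2\in[-5\sigma,-\sigma],\qquad q_4=\beta\kappa_2\kappa_3,$$

and hence

$$|p_4+q_4-\beta|<2\cdot10^{-4}.\tag{13}$$

Next set

$$\nu=\tfrac12-q_1,\qquad v=\Big(\frac{-\nu q_3}{\rho t_3}\Big)^{1/2},\qquad h=\frac\nu v.$$

Since $v^2=2\nu\kappa_2(\sigma/t_3)(\beta/\rho)$, we have $|v^2-2|\le3\cdot10^{-3}$.

Write $\rho y_0-y_3=\rho(P,Q,v)$, where $|P-1|\le50\sigma$ and $|Q-1|\le10\sigma$. Choose $\lambda$ so that $R_G(\rho y_0-y_3)=1$. Explicitly,

$$\lambda v^2=v^2+(1-\sigma)P^2+\tfrac12Q^2-2\nu Q,$$

which gives $|\lambda v^2-v^2-\frac12|\le2\cdot10^{-4}$. Therefore

$$R_G(y_1-y_0)=\frac{\sigma^3+\frac12(1-q_1)^2+2\nu(1-q_1)+\lambda v^2}{\sigma^2+(1-q_1)^2+v^2}\in[1.33,1.34].\tag{14}$$

Consider the map

$$(\beta,t_1)\mapsto\big(2\rho+\beta-p_4-q_4,\ R_G(y_1-y_0)\big).$$

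By (13) and (14), it sends the rectangle continuously into itself. Brouwer's theorem provides a fixed point, at which

$$p_4+q_4=2\rho,\qquad R_G(y_1-y_0)=t_1.$$

We verify (11) at this point.

- For $j=0$, we have $y_0-Gy_0=(p_1,q_1,v-h-\lambda v)$. The last entry is negative because $\lambda>1$, and $p_1>q_1$. So the projection is $y_1$.
- For $j=1,2$, the point before projection is $(p_{j+1},q_{j+1},-hq_j/t_j)$. Its last entry is negative and $p_{j+1}>q_{j+1}$, so the projection is $y_{j+1}$. The step is parallel to $(\sigma p_j,q_j/2,0)$, whose Rayleigh quotient is (12).
- For $j=3$, the point before projection is $(p_4,q_4,\rho v)$, with $p_4<q_4$. Its projection is $\rho y_0$. The Rayleigh quotient of the step is $1$ by the choice of $\lambda$.

Finally, $1.24\le\lambda\le1.26$ and $0<h\le0.36$, so Gershgorin's theorem places the spectrum in $[\sigma,2]$. The remaining bounds follow from the estimates above and $2E=\sigma+\frac12+2\nu+\lambda v^2$. ∎

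### Proof of Theorem 3

Apply Lemma 5 with $\rho=2^{-1/m}$. Let $f^*=(2,0,0,0)$, and introduce orthonormal coordinates $x=(p,q,w,w')$ by

$$f=f^*+\Big(\frac{p+q}{\sqrt2},\ \frac{p-q}{\sqrt2},\ w,\ w'\Big).$$

Let $H$ be the matrix that equals $\operatorname{diag}(G,t_1)$ in these coordinates. Put $A=(H/2)^{1/2}$ and $s=Af^*$, and start at $x^{(0)}=(y_0,4)$. Then $l(f^{(0)})=E+8t_1\in[12,14]$.

We claim that, for $k=4n+j$ with $0\le j\le3$,

$$L_k=t_j,\qquad x^{(k+1)}=(\rho^ny_{j+1},0),\tag{15}$$

as long as

$$\rho^{2n}\ge\gamma/\gamma_0.\tag{16}$$

We argue by induction on $k$, checking the trial value, the thresholding and the line search in turn.

*1) Trial value.* By (11), Step 1 selects $L=t_j$, and neither safeguard is active. The fourth coordinate does not disturb this at $k=1$, because its curvature is $t_1=R_G(y_1-y_0)$.

The projection of $z$ onto the orthant is the point in (15), by (11) and homogeneity. Indeed, the first coordinate of $z$ exceeds $1$, and the next two constraints define the cone of Lemma 5. The fourth coordinate is sent to zero at $k=0$, since $t_1>1$, and stays there.

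*2) Thresholding.* Every minimizer of (2) is obtained from this projection by deleting some of its positive entries. These entries are at least $\sigma\rho^n/2$, and $L\ge\sigma$. By (16), each deletion costs at least $\sigma^3\rho^{2n}/8>\gamma$ and saves at most $\gamma$. So the projection is the unique minimizer.

*3) Line search.* Since $\eta\le1$, it suffices to show that $\phi(f^+)+\frac12\|f^+-f^{(k)}\|^2\le V_k$. Note that $0\le r\le4\gamma\le4\gamma_0\rho^{2n}$.

- For $k=0$, the left side is below $10$, whereas $V_0\ge12$.
- For $k\ge1$ and $j\le2$, the left side is at most $1.6\rho^{2n}$. The window contains the index $4n$, so $V_k\ge E\rho^{2n}$.
- For $j=3$, the left side is at most $4.1\rho^{2(n+1)}$. If $n+1\ge m$, the window contains the index $4(n+1-m)$, because $4m\le M+1$. Then $V_k\ge E\rho^{2(n+1-m)}=4E\rho^{2(n+1)}$. If $n+1<m$, the window contains the index $0$, and $V_k\ge12$.

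The first trial is accepted in every case, which proves (15).

At least $\frac m2\log_2(\gamma_0/\gamma)$ integers $n\ge0$ satisfy (16). For each of them, the support changes at $k=4n$ and at $k=4n+3$, as the third coordinate shows. The first coordinate is always positive, so $f^*\in C_{T(f^{(k)})}$ and $e(f^{(k)})=l(f^{(k)})$. In particular, $e(f^{(4n)})\ge E\rho^{2n}>\gamma\ge\varepsilon$. This proves (i).

For $\alpha=0$ and a single group, the only alternative to the projection in (2) is zero. Choosing zero costs at least $\sigma/2>\gamma$, because the first coordinate exceeds $1$. The penalty is then constant and cancels in (3). So (15) holds for all $k$, without (16). Exactly one of the second and third coordinates is positive at each iterate, and they exchange roles twice in every four steps. The bound on $n(\varepsilon)$ follows from $e(f^{(4n)})\ge E\,4^{-n/m}$, and the convergence factor is $\rho^{1/4}=2^{-1/(4m)}$. This proves (ii).

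For $M=\infty$, take $\rho=1$. Then (16) always holds and $V_k=\phi_0\ge12$. So (15) holds for all $k$ and describes a cycle of period four. ∎
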